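# Transfer Learning for Covariance Matrix Estimation: The Value of Domain Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai and Kim found the minimax rate for estimating a bandable covariance matrix from a target sample and a related source sample. We ask what remains of this rate when we are not told reliably which observations are the target's.

For missing or noisy domain labels of any quality, we determine the minimax rate under the spectral norm up to constant factors, for sub-Gaussian and for Gaussian populations. The two rates agree when the labels are exact and can differ greatly otherwise. A smooth source now helps even when it is far from the target, and it can make the labels unnecessary. A few labels together with unlabeled data can be polynomially better than either alone. We also give a polynomial-time estimator, and show that its slower rate matches, up to logarithms, a lower bound for low-degree polynomials.

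*MSC2020:* Primary 62H12; secondary 62C20, 62H30.
*Keywords:* Bandable structure, label noise, minimax rate, mixture model, phase transition, transfer learning.

## 1. Introduction

When variables have a natural order, their covariances often decay away from the diagonal. Bickel and Levina [2] introduced estimators for such bandable matrices, and Cai, Zhang and Zhou [5] found the minimax rate. Cai and Kim [4] added a source sample whose covariance matrix is also bandable and lies within $\delta$ of the target's in the matrix $\ell_1$-norm. Their motivating example is a rare phoneme, extracted from continuous speech, whose covariance matrix is estimated with the help of a common phoneme that resembles it.

Their theory assumes that every observation is correctly labeled as target or source. Yet the resemblance that makes a source useful also makes it easy to confuse with the target, and labeling a large corpus is costly. Their optimal estimator uses the labels in an all-or-nothing way. For small $\delta$ it depends only on the pooled sample covariance matrix and never reads a label. For large $\delta$ it uses the labels to discard the source. This raises the question answered here: *how much are the domain labels worth?*

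The closest other work concerns mixtures.

- Mixtures with known, varying weights are studied in [1, 16], and our use of the labels is the linear weighting from that literature.
- Without labels, the worst-case error for two components in one dimension is $n^{-1/6}$ [14]. The special role of equal weights is analyzed in [17].
- For two general Gaussians with weights bounded below, Hardt and Price [13] obtain entrywise covariance error of about $(\log d/n)^{1/6}$.
- For location mixtures, Doss, Wu, Yang and Zhou [12] obtain the sharp rate, which is $(d/n)^{1/4}+n^{-1/6}$ for two components. Bui [3] allows an unknown common covariance matrix.

We know of no earlier sharp spectral-norm rate for components with different covariance matrices, with or without bandability or partial labels.

### 1.1. Formulation of the problem

We observe independent copies $(X_1,W_1),\dots,(X_n,W_n)$ of $(X,W)\in\mathbb R^d\times[0,1]$, where $d\ge2$. The score $W$ is the probability, given the available annotation, that the observation comes from the target. Formally, a hidden label $Z\in\{0,1\}$ satisfies $\mathbb P(Z=1\mid W)=W$. Given $(Z,W)$, the vector $X$ has the target law $Q$ if $Z=1$ and the source law $P$ if $Z=0$.

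The law of $W$ is known, and the target is the minority: $\pi:=\mathbb EW\in(0,1/2]$. Put
$$n_t=n\pi,\qquad \ell=n\operatorname{Var}(W),\qquad m=n\pi^2=n_t^2/n.$$
Exact labels give $\ell\asymp n_t$, and no labels give $\ell=0$. If each label is revealed with probability $p$, then $\ell\asymp pn_t$. If each label is flipped with a fixed probability in $(0,1/2)$, then $\ell\asymp m$.

The covariance matrices $\Sigma^{(t)}$ of $Q$ and $\Sigma^{(s)}$ of $P$ are constrained as in [4]. Let $\mathcal B_\alpha(M)$ consist of the positive definite matrices $A$ with $\max_i\sum_{j:|i-j|>w}|A_{ij}|\le Mw^{-\alpha}$ for all $w>0$. With $\Delta=\Sigma^{(t)}-\Sigma^{(s)}$, we assume
$$\Sigma^{(t)}\in\mathcal B_{\alpha_t}(M_t),\qquad \Sigma^{(s)}\in\mathcal B_{\alpha_s}(M_s),\qquad \|\Delta\|_1\le\delta .$$
The *sub-Gaussian model* $\mathcal P$ consists of all such pairs $(P,Q)$ with $\mathbb Ee^{v^\top X}\le e^{\rho^2\|v\|^2/2}$ for all $v$ under both laws. In particular, both laws are centered. The *Gaussian model* $\mathcal G\subset\mathcal P$ consists of the Gaussian pairs. The loss is $\|\widehat\Sigma-\Sigma^{(t)}\|^2$, where $\|\cdot\|$ is the spectral norm.

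### 1.2. Main results and our contribution

Write $\bar k=k+\log d$ and $\alpha_{\max}=\alpha_t\vee\alpha_s$, and set $1/0=\infty$. The conventional rate for sample size $N$ is
$$\varphi_\alpha(N):=\max_{k\in[d]}\Big(k^{-2\alpha}\wedge\frac{\bar k}N\Big)\asymp1\wedge\Big\{\Big(N^{-\frac{2\alpha}{2\alpha+1}}\wedge\frac dN\Big)+\frac{\log d}N\Big\}.$$
Let $b(k)=k^{-2\alpha_t}\wedge\pi^{-2}k^{-2\alpha_s}$. All our rates have the form
$$\Phi[e]:=\varphi_{\alpha_{\max}}(n)+\Big[\delta^2\wedge\Big\{\varphi_{\alpha_t}(\ell+m)+\max_{k\in[d]}\big(b(k)\wedge e(k)\big)\Big\}\Big],\tag{1}$$
where $e(k)$ is the squared error of estimating $\Delta$ on a band of width $k$. Three choices occur:
$$e_0(k)=\frac{\bar k}\ell,\qquad e_1(k)=\Big(\frac{\bar k}\ell\wedge\sqrt{\frac{\bar k}m}\Big)+\sigma,\qquad e_2(k)=\Big(\frac{\bar k}\ell\wedge\frac{\bar k}{\sqrt m}\Big)+\sigma .$$
Here $\sigma=\ell^{-1}\wedge\{(1-2\pi)^2m\}^{-1/3}$ is the cost of deciding which population is the target.

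Our main result is that **the minimax risk is of order $\Phi[e_0]$ over $\mathcal P$ and of order $\Phi[e_1]$ over $\mathcal G$**. This holds for all $n,d,\delta$ and all laws of $W$. Over $\mathcal G$, the rate $\Phi[e_2]$ is attained in polynomial time up to a logarithmic factor, and we give evidence that efficient methods cannot do substantially better.

With exact labels, all three rates reduce to the rate $\varphi_{\alpha_{\max}}(n)+\{\delta^2\wedge\varphi_{\alpha_t}(n_t)\}$ of [4]. Table 1 shows how they separate when the labels are removed.

**Table 1.** *Rates for $\pi=1/3$, $\delta=1$ and $n\le d\le n^C$.*

| Setting | Rate |
|---|---|
| Exact labels | $n^{-2\alpha_t/(2\alpha_t+1)}$ |
| No labels, sub-Gaussian | $1$ |
| No labels, Gaussian | $n^{-2\alpha_t/(2\alpha_t+1)}+n^{-2\alpha_{\max}/(4\alpha_{\max}+1)}+n^{-1/3}$ |
| No labels, Gaussian, our polynomial-time estimator (up to logarithms) | $n^{-2\alpha_t/(2\alpha_t+1)}+n^{-\alpha_{\max}/(2\alpha_{\max}+1)}+n^{-1/3}$ |

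### 1.3. Organization and notation

Section 2 gives the minimax rates, and Section 3 treats computation. Section 4 discusses limitations. The proofs are in the Supplementary Material that follows.

Constants depend only on $\alpha_t,\alpha_s,M_t,M_s,\rho$. We rescale so that $\rho^2=2$, which gives $\|\Sigma^{(t)}\|,\|\Sigma^{(s)}\|,\|\Delta\|\le2$. The upper bounds are trivial for bounded $n$, so we take $n\ge8$ there. The pooled covariance matrix is $\Sigma=\pi\Sigma^{(t)}+(1-\pi)\Sigma^{(s)}$. We write $\widehat{\mathbb E}$ for a sample average and put $\check\Sigma=\widehat{\mathbb E}XX^\top$.

Given $k\in[d]$, cut $[d]$ into consecutive blocks of length $k$, the last possibly shorter. The blockwise tridiagonal operator $\mathfrak T_k$ of [4] keeps the entries whose row and column lie in the same or adjacent blocks. Let $\mathfrak T_k^{c}A=A-\mathfrak T_kA$. A *window* is a union of at most two blocks, not necessarily adjacent. Define
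$$|A|_k=\max_{I\text{ a window}}\|A_{II}\|.$$
Let $\mathcal N_k$ be the union, over windows $I$, of minimal $1/4$-nets of the unit spheres of $\mathbb R^I$. Then $\log|\mathcal N_k|\lesssim\bar k$, and for symmetric $A$,
$$\|\mathfrak T_kA\|\le3|A|_k\le 3\|A\|,\qquad |A|_k\le2\max_{u\in\mathcal N_k}|u^\top Au|,\qquad \|A\|\le\|A\|_1 .\tag{2}$$
For $A\in\mathcal B_\alpha(M)$ we also have $\|\mathfrak T_k^cA\|_1\le Mk^{-\alpha}\mathbf 1\{k<d\}$.

## 2. Optimal transfer learning with uncertain labels

### 2.1. Estimation method and minimax upper bound

There are two ways to pass from the pooled matrix to the target:
$$\Sigma^{(t)}=\Sigma+(1-\pi)\Delta=\pi^{-1}\Sigma-\pi^{-1}(1-\pi)\Sigma^{(s)}.$$
The first needs an estimate of $\Delta$. The second needs none wherever the source matrix is negligible. We use the first near the diagonal and the second farther out:
$$\widehat\Sigma_{k,h}=\mathfrak T_k\{\check\Sigma+(1-\pi)\widehat\Delta\}+\pi^{-1}\mathfrak T_k^c\mathfrak T_h\check\Sigma .\tag{3}$$
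The last term vanishes when $h=k$.

If $\ell>0$, the labels give the unbiased estimator
$$\widehat\Delta_{\rm lab}=\widehat{\mathbb E}[(W-\pi)XX^\top]/\operatorname{Var}(W).$$
For Gaussian populations, fourth moments also carry information. For a unit vector $v$, let $K(A;v)=(v^\top Av)A+2Avv^\top A$. Given $Z$, the covariance matrix of $X$ is $\Sigma+(Z-\pi)\Delta$, so Isserlis' formula gives
$$\mathbb E[(v^\top X)^2XX^\top]-K(\Sigma;v)=\pi(1-\pi)K(\Delta;v).\tag{4}$$
Write $K=K(\Delta;v)$ and $a=v^\top\Delta v$. Then $Kv=3a\Delta v$ and $v^\top Kv=3a^2$. For $a\ne0$ it follows that
$$\operatorname{sgn}(a)\,\Delta=|a|^{-1}K-\tfrac29|a|^{-3}Kvv^\top K.\tag{5}$$
Thus one direction in which the two variances differ determines all of $\Delta$ up to sign. It plays the role of the anchor entry in [13], and we find it by kurtosis projection pursuit [18].

The sign can be read from the labels, as in [7], or from the sixth cumulant. With $\mu_j=\mathbb E(v^\top X)^j$,
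$$\mu_6-15\mu_4\mu_2+30\mu_2^3=15\pi(1-\pi)(1-2\pi)a^3 .\tag{6}$$
Indeed, the left side is $15$ times the third central moment of $v^\top\Sigma v+(Z-\pi)a$.

Split the sample into four parts of size $\lfloor n/4\rfloor$, with averages $\widehat{\mathbb E}_0,\dots,\widehat{\mathbb E}_3$. Part 0 is reserved for Section 3. With $B=(n/\bar k)^{1/2}$, put
$$\widehat K_j(v)=\frac{\widehat{\mathbb E}_j[\{(v^\top X)^2\wedge B\}XX^\top]-K(\widehat{\mathbb E}_jXX^\top;v)}{\pi(1-\pi)}.$$

**Algorithm 1** (Anchored disparity estimator). *Input:* a bandwidth $k$ and a finite list $\mathcal V$ of unit vectors, each supported in a window.

1. Let $v$ maximize $u^\top\widehat K_1(u)u$ over $u\in\mathcal V$.
2. Put $\widehat K=\widehat K_2(v)$, $\hat a=\{(v^\top\widehat Kv)_+/3\}^{1/2}$ and $G=\hat a^{-1}\widehat K-\frac29\hat a^{-3}\widehat Kvv^\top\widehat K$. Reset $G=0$ if $\hat a=0$ or $|G|_k>10\hat a$.
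3. On part 3, compute $v^\top\widehat\Delta_{\rm lab}v$ if $\ell^3>(1-2\pi)^2m$, and the sample version of the left side of (6) otherwise. Let $s\in\{\pm1\}$ be its sign.
4. Output $\widehat\Delta=sG$.

**Proposition 2.1** (Estimating the disparity). *Let $(P,Q)\in\mathcal G$ and $\bar k\le m$. Let $\mathcal V$ be independent of parts 1–3, with $\log|\mathcal V|\lesssim\bar k$. Put $D=|\Delta|_k$, and let $\mathcal F$ be the event $\max_{u\in\mathcal V}|u^\top\Delta u|<D/2$. Then*
$$\mathbb E|\widehat\Delta-\Delta|_k^2\lesssim\sqrt{\bar k/m}+\sigma+D^2\,\mathbb P(\mathcal F).$$

For $\mathcal V=\mathcal N_k$, the event $\mathcal F$ is empty by (2).

It remains to choose the bandwidths. The *balanced bandwidth* for $\max_k(b(k)\wedge e(k))$ is the least $k$ with $b(k)\le e(k)$, or $d$ if there is none. The same definition applies to the maximum defining $\varphi_\alpha(N)$. Put
$$R_1=\varphi_{\alpha_{\max}}(n)+\delta^2,\qquad R_2=\varphi_{\alpha_t}(\ell+m)+\max_k(b(k)\wedge e(k)).$$
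Define $\widehat\Sigma[e]$ by the first of the following rules that applies.

- (i) If $R_1\wedge R_2\ge1/4$, output $0$.
- (ii) If $R_1\le R_2$, output $\mathfrak T_h\check\Sigma$, with $h$ balanced for $\varphi_{\alpha_{\max}}(n)$.
- (iii) If $\ell\ge m$, output (3) with $\widehat\Delta_{\rm lab}$ and with $k=h$ balanced for $\varphi_{\alpha_t}(\ell)$.
- (iv) Otherwise output (3) with $k$ balanced for $\max_k(b(k)\wedge e(k))$. Take $h=k$ if $b(k)=k^{-2\alpha_t}$, and $h$ balanced for $\varphi_{\alpha_t}(m)$ if not. Use $\widehat\Delta_{\rm lab}$ if $\bar k/\ell\le e(k)$, and Algorithm 1 with $\mathcal V=\mathcal N_k$ if not.

**Theorem 2.2** (Minimax upper bound).
$$\sup_{\mathcal P}\mathbb E\|\widehat\Sigma[e_0]-\Sigma^{(t)}\|^2\lesssim\Phi[e_0],\qquad \sup_{\mathcal G}\mathbb E\|\widehat\Sigma[e_1]-\Sigma^{(t)}\|^2\lesssim\Phi[e_1].$$

The last term of (3) attributes an outer band entirely to the target, which may seem to require knowing that the source is smooth. The data can make this decision.

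**Proposition 2.3** (Unknown decay rates). *For each given $\delta\in[0,\infty]$, both bounds of Theorem 2.2 are attained within a factor $\log(nd)$ by estimators that do not depend on $\alpha_t,\alpha_s,M_t,M_s$.*

### 2.2. Matching lower bound

**Theorem 2.4** (Minimax lower bound). *Every estimator $\widehat\Sigma$ satisfies*
$$\sup_{\mathcal P}\mathbb E\|\widehat\Sigma-\Sigma^{(t)}\|^2\gtrsim\Phi[e_0],\qquad \sup_{\mathcal G}\mathbb E\|\widehat\Sigma-\Sigma^{(t)}\|^2\gtrsim\Phi[e_1].$$

We note four consequences.

*More source data can hurt.* If the labels are flipped at any fixed rate in $(0,1/2)$, both minimax rates are
$$\varphi_{\alpha_{\max}}(n)+\{\delta^2\wedge\varphi_{\alpha_t}(n_t^2/n)\}.$$
The effective target sample size is $n_t^2/n$, which shrinks as the source grows.

*A smooth source helps at any disparity.* With exact labels, $\alpha_s$ affects the rate only when $\delta$ is small; this is the auto-smoothing of [4]. Here $\alpha_s$ also enters through $b$, however large $\delta$ is. In the Gaussian setting of Table 1, removing every label leaves the minimax rate unchanged if and only if
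$$1/\alpha_t\ge4\vee(2+1/\alpha_s).$$

*The value of labels passes through four phases.* Table 2 shows them. The first useful labels only decide which population is the target, and they reduce the risk at the parametric speed $1/\ell$. Further labels do nothing until they can compete with the fourth moments. For $n^{1/3}\ll\ell\ll n^{(2\alpha+1)/(4\alpha+1)}$, the rate beats both the rate without labels and the rate from the labeled observations alone.

**Table 2.** *The Gaussian minimax rate in the setting of Table 1, with $\alpha_t=\alpha_s=\alpha>1/2$.*

| Range of $\ell$ | Rate |
|---|---|
| $\ell\le n^{1/3}$ | $n^{-1/3}$ |
| $n^{1/3}\le\ell\le n^{2\alpha/(4\alpha+1)}$ | $1/\ell$ |
| $n^{2\alpha/(4\alpha+1)}\le\ell\le n^{(2\alpha+1)/(4\alpha+1)}$ | $n^{-2\alpha/(4\alpha+1)}$ |
| $\ell\ge n^{(2\alpha+1)/(4\alpha+1)}$ | $\ell^{-2\alpha/(2\alpha+1)}$ |

*Unstructured mixtures.* The proof of Proposition 2.1 uses neither bandability nor $\delta$. Taking $k=d$ there and in the proof of Theorem 2.4 therefore covers unlabeled mixtures of two centered Gaussians with known weights and bounded covariance matrices. The minimax squared spectral risk for the minority component is of order $1\wedge[\sqrt{d/m}+\{(1-2\pi)^2m\}^{-1/3}]$.

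## 3. Transfer learning in polynomial time

The estimator $\widehat\Sigma[e_0]$ is computable in polynomial time. The only expensive step in $\widehat\Sigma[e_1]$ is the search over $\mathcal N_k$.

### 3.1. Spectral anchors

We replace the net by one vector per window, taken from an eigenmatrix of the fourth cumulant. Such flattenings are standard [6, 8]. What needs proof is that this one yields a good anchor whatever the rank and signature of $\Delta$.

**Algorithm 2** (Spectral anchors). For each window $I$, using part 0:

1. Let $\widehat S$ and $\widehat{\mathcal C}$ be the sample mean and sample covariance operator of the matrices $X_IX_I^\top$. The operator acts on symmetric matrices with the Frobenius inner product.
2. Let $\widehat A$ be a unit eigenvector for the largest eigenvalue of the operator $\widehat{\mathcal K}(A)=\{\widehat{\mathcal C}(A)-2\widehat SA\widehat S\}/\{\pi(1-\pi)\}$.
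3. Add to $\mathcal V$ a unit eigenvector of $\widehat A$ whose eigenvalue has the largest modulus.

**Theorem 3.1** (Polynomial-time upper bound). *Define $\widehat\Sigma[e_2]$ by rules (i)–(iv), with the list from Algorithm 2 in place of $\mathcal N_k$. It is computable in time polynomial in $n$ and $d$, and*
$$\sup_{\mathcal G}\mathbb E\|\widehat\Sigma[e_2]-\Sigma^{(t)}\|^2\lesssim(\log n)^{3/2}\,\Phi[e_2].$$

Leaving the sign aside, the unlabeled data are worth $\sqrt{\bar km}$ labels for estimating $\Delta$ on a band of width $k$. To this estimator they are worth about $\sqrt m=n_t/\sqrt n$ labels.

### 3.2. Low-degree lower bound

We use the low-degree framework [15]. Related gaps between $d$ and $d^2$ observations are known for other hidden-direction problems [9, 11].

**Theorem 3.2** (Low-degree lower bound). *Let $r\ge1$, $0<\gamma\le1$ and $k\in[d]$. For a small constant $c>0$, put*
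$$\varepsilon^2=c\min\Big\{\delta^2,\ b(k),\ \frac{\gamma k}{r(\ell+\sqrt m)}\Big\}.$$
*There is a prior on $\mathcal G$, supported on $\|\Sigma^{(t)}-I\|\ge\varepsilon/2$, with the following property. Let $\mathbb E_1$ refer to data drawn under this prior and $\mathbb E_0$ to $P=Q=N(0,I)$. Let $f$ be any polynomial of degree at most $r$ in the entries of $X_1,\dots,X_n$, whose coefficients are square-integrable functions of $W_1,\dots,W_n$. Then*
$$(\mathbb E_1f-\mathbb E_0f)^2\le(e^{4\gamma}-1)\operatorname{Var}_0(f).$$

To compare this with Theorem 3.1, let $d\le n^C$, $r=\log^2n$ and $\gamma=1/\log n$, and choose $k$ to maximize $\varepsilon$. Then (1) gives $\Phi[e_2]\lesssim\Phi[e_1]+\varepsilon^2\log^4n$. By Theorem 2.4, an estimator with maximal risk $o(\Phi[e_2]/\log^4n)$ must therefore have maximal risk $o(\varepsilon^2)$. The test $\|\widehat\Sigma-I\|>\varepsilon/4$ would then distinguish the two laws with vanishing error, although no polynomial of degree $\log^2n$ separates them even weakly.

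In the setting of Table 1 with $\alpha_t=\alpha_s=\alpha$, the gap between $\Phi[e_1]$ and $\Phi[e_2]$ is polynomial for $\alpha<1$ when there are no labels. It is polynomial for every $\alpha$ when $\ell\asymp\sqrt n$.

## 4. Discussions

The labels affect the minimax rate only through the number $\ell$. Once they are imperfect, Gaussianity, computation and the smoothness of a distant source can all change the attainable rate. None of these does so when the labels are exact.

Theorem 3.2 is an unconditional statement about polynomials. It is evidence of hardness for general efficient algorithms, and does not prove it. Our upper bounds assume centered populations and use the mean and variance of $W$. Unknown unequal means would enter both the pooled covariance matrix and (4). That case, and the case of several unlabeled sources, remain open.

## Supplementary Material: proofs

We use Bernstein's inequality with a union bound in the following form. Suppose that $Y_1,\dots,Y_J$ are functions of one observation, that $\mathbb E|Y_j|^p\le C^pp!\,VB^{p-2}$ for all integers $p\ge2$, and that $\log J\lesssim\bar k$. For averages over a fixed fraction of the sample,
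$$\Big(\mathbb E\max_j|\widehat{\mathbb E}Y_j-\mathbb EY_j|^2\Big)^{1/2}\lesssim\sqrt{V\bar k/n}+B\bar k/n.\tag{7}$$
Apply this over $u\in\mathcal N_k$ to $(u^\top X)^2$ with $V=B=1$, and to $(W-\pi)(u^\top X)^2/\operatorname{Var}(W)$ with $V=B=1/\operatorname{Var}(W)$. By (2), uniformly over $\mathcal P$,
$$\mathbb E|\check\Sigma-\Sigma|_k^2\lesssim\bar k/n\quad(\bar k\le n),\qquad \mathbb E|\widehat\Delta_{\rm lab}-\Delta|_k^2\lesssim\bar k/\ell\quad(\bar k\le\ell).\tag{8}$$

### A.1. Proof of Proposition 2.1

*Step 1: stochastic error.* For fixed unit vectors $u,w$, let $Y=\{(w^\top X)^2\wedge B\}(u^\top X)^2$. By Cauchy–Schwarz,
$$\mathbb EY^p\le B^{p-2}\,\mathbb E(w^\top X)^4(u^\top X)^{2p}\le C^pp!\,B^{p-2}.$$
Truncation changes the mean by at most $\mathbb E(w^\top X)^4(u^\top X)^2/B\lesssim\sqrt{\bar k/n}$. Also $u^\top K(S;w)u=(w^\top Sw)(u^\top Su)+2(u^\top Sw)^2$. So an error of at most $\omega$ in each of these three entries of $\Sigma$ changes $u^\top K(\Sigma;w)u$ by $O(\omega+\omega^2)$.

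By (4) and (7), for any fixed set of $e^{O(\bar k)}$ pairs $(u,w)$,
$$\mathbb E\max_{(u,w)}|u^\top\{\widehat K_j(w)-K(\Delta;w)\}u|\lesssim\pi^{-1}\sqrt{\bar k/n}=\sqrt{\bar k/m}.\tag{9}$$

Let $v$ be the selected vector, $a=v^\top\Delta v$ and $K=K(\Delta;v)$. Define
$$\xi_1=\max_{u\in\mathcal V}|u^\top\widehat K_1(u)u-3(u^\top\Delta u)^2|.$$
Let $\xi_2$ be the largest spectral norm of the compression of $\widehat K-K$ to $\operatorname{span}(\mathbb R^I,v)$, over windows $I$. Apply (9) conditionally on $\mathcal V$, and then conditionally on $v$ with $1/4$-nets of these spaces. This gives $\mathbb E\xi_1+\mathbb E\xi_2\lesssim\sqrt{\bar k/m}$.

*Step 2: a good anchor.* Suppose that $|a|\ge D/4>0$ and $\xi_2\le c_0a^2$, where $c_0$ is a small constant. Every submatrix of $\Delta$ indexed by one row block and one column block has norm at most $D$. Since $v$ is supported in a window, $\|(\Delta v)_I\|\le2D\le8|a|$ for every window $I$. Hence $\|K_{II}\|$ and $\|(Kv)_I\|$ are $O(a^2)$.

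Before the reset, $G_{II}=|a|\,\Psi(\hat a^2/a^2,\widehat K_{II}/a^2,(\widehat Kv)_I/a^2)$, where
$$\Psi(x,A,y)=x^{-1/2}A-\tfrac29x^{-3/2}yy^\top.$$
These arguments lie within $\xi_2/a^2$ of the bounded triple $(1,K_{II}/a^2,(Kv)_I/a^2)$. Near that triple, $\Psi$ is Lipschitz with an absolute constant. By (5),
$$|G-\operatorname{sgn}(a)\Delta|_k\lesssim\xi_2/|a|\le\sqrt{\xi_2}\wedge c_0|a|.$$
For small $c_0$ this gives $|G|_k\le5|a|\le10\hat a$, so no reset occurs. Therefore
$$|\widehat\Delta-\Delta|_k^2\lesssim\xi_2+a^2\mathbf 1\{s\ne\operatorname{sgn}a\}.$$

*Step 3: the remaining cases.* Outside $\mathcal F$, the choice of $v$ gives $3a^2\ge3D^2/4-2\xi_1$. There, $|a|<D/4$ implies $D^2\le4\xi_1$. So whenever Step 2 does not apply,
$$D^2\lesssim\xi_1+\xi_2+D^2\mathbf 1_{\mathcal F}.$$
The reset rule and $|a|\le D$ always give $|\widehat\Delta-\Delta|_k\le10\hat a+D\lesssim D+\sqrt{\xi_2}$.

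*Step 4: the sign.* A statistic can have the wrong sign only if its error is at least the modulus of the quantity it estimates. Given $v$, the label statistic estimates $a$ with mean squared error $O(1/\ell)$. The sample cumulant estimates (6) with mean squared error $O(1/n)$, because each moment of $v^\top X$ is bounded. In the latter case,
$$\mathbb E[a^6\mathbf 1\{s\ne\operatorname{sgn}a\}]\lesssim1/\{(1-2\pi)^2m\}.$$
With Jensen's inequality, both cases give $\mathbb E[a^2\mathbf 1\{s\ne\operatorname{sgn}a\}]\lesssim\sigma$. Taking expectations in Steps 2 and 3 completes the proof. ∎

### A.2. Proof of Theorem 2.2

We allow $e\in\{e_0,e_1,e_2\}$ for later use. Each satisfies $e(k+1)\le2e(k)$, and $b(1)=1$. If $R=\max_k(b(k)\wedge e(k))<1$, the balanced bandwidth has $k\ge2$ and $e(k-1)<b(k-1)$. Hence
$$e(k)\le2R,\qquad b(k)\mathbf 1\{k<d\}\le R.\tag{10}$$
The same holds for the bandwidths balancing $\varphi_\alpha(N)$.

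Since $R_1\wedge R_2\le\Phi[e]$, it suffices to bound the risk by a multiple of $R_1\wedge R_2$. Case (i) is immediate. In case (ii), the error is
$$\mathfrak T_h(\check\Sigma-\Sigma)-(1-\pi)\mathfrak T_h\Delta-\mathfrak T_h^c\Sigma^{(t)}.$$
Here $\|\mathfrak T_h\Delta\|_1\le\delta$ and $\|\mathfrak T^c_h\Sigma^{(t)}\|_1\lesssim\delta+h^{-\alpha_{\max}}\mathbf 1\{h<d\}$. So (2), (8) and (10) give risk $O(R_1)$.

In cases (iii) and (iv), $R_2<1/4$ and the error of (3) is
$$\mathfrak T_k\{\check\Sigma-\Sigma+(1-\pi)(\widehat\Delta-\Delta)\}+\pi^{-1}\mathfrak T_k^c\mathfrak T_h\{\check\Sigma-\Sigma+(1-\pi)\Sigma^{(s)}\}-\mathfrak T_k^c\mathfrak T_h^c\Sigma^{(t)}.\tag{11}$$
In case (iii), the middle term vanishes and $\varphi_{\alpha_t}(\ell)\le2R_2$. Then (8) and (10) give risk $O(R_2)$.

In case (iv), $\ell<m$, so $e(k)\ge(\bar k/m)\wedge\sqrt{\bar k/m}$. Since $e(k)\le2R_2<1$, we get $\bar k\le m$ and $\bar k/n\le e(k)$. If $\widehat\Delta_{\rm lab}$ is used, (8) gives
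$$\mathbb E|\widehat\Delta-\Delta|_k^2\lesssim e(k).\tag{12}$$
This always covers $e=e_0$. If $e=e_1$ and Algorithm 1 is used, then $e(k)=\sqrt{\bar k/m}+\sigma$, and Proposition 2.1 gives (12). So the first term of (11) has mean squared norm $O(R_2)$.

If $b(k)=k^{-2\alpha_t}$, the middle term vanishes and the last has squared norm $O(b(k)\mathbf 1\{k<d\})$. Otherwise the two terms have mean squared norm at most a constant times
$$\frac{\bar h}{\pi^2n}+\pi^{-2}k^{-2\alpha_s}\mathbf 1\{k<d\}+h^{-2\alpha_t}\mathbf 1\{h<d\}\lesssim\varphi_{\alpha_t}(m)+b(k)\mathbf 1\{k<d\}.$$
Both bounds are $O(R_2)$. ∎

### A.3. Proof of Proposition 2.3

We use minimum distance selection [10]. Let $L=\log(nd)$. Since $\Phi[e]\gtrsim1/n$, we may assume that $L/n$ is small.

From half of the sample, compute the $O(d^2)$ estimators $\widehat\Sigma_j$ that rules (i)–(iv) can produce as $k$ and $h$ vary. One of them has risk $O(\Phi[e])$. For each pair $i,j$, choose a unit vector $v$ with $|v^\top(\widehat\Sigma_i-\widehat\Sigma_j)v|=\|\widehat\Sigma_i-\widehat\Sigma_j\|$.

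For each such $v$, use medians of $O(L)$ means on the other half to estimate $\mu_2,\mu_4,\mu_6$ and $\mathbb E(W-\pi)(v^\top X)^2$. With probability at least $1-1/n$, every error is at most $C\sqrt{L/n}$ times the corresponding standard deviation.

In the Gaussian model, estimate $a=v^\top\Delta v$ from the labels or by a cube root in (6), chosen as in Algorithm 1, and put $\sigma'=\sigma$. In the sub-Gaussian model, use the labels and put $\sigma'=1/\ell$. If $\sigma'=\infty$, estimate $a$ by $0$. Clip the estimate of $\mu_2$ to $[0,2]$ and that of $a$ to modulus at most $\delta\wedge2$. The resulting estimate $\hat q(v)$ of $q(v)=v^\top\Sigma^{(t)}v=\mu_2+(1-\pi)a$ satisfies
$$\mathbb E\max_v|\hat q(v)-q(v)|^2\lesssim L/n+(\delta^2\wedge1\wedge L\sigma')\lesssim L\,\Phi[e].$$
The last inequality uses $k=1$ in (1).

Let $\hat\jmath$ minimize $\max_v|v^\top\widehat\Sigma_jv-\hat q(v)|$. For every $i$,
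$$\|\widehat\Sigma_{\hat\jmath}-\widehat\Sigma_i\|\le2\max_v|v^\top\widehat\Sigma_iv-\hat q(v)|\le2\|\widehat\Sigma_i-\Sigma^{(t)}\|+2\max_v|\hat q(v)-q(v)|.$$
So $\widehat\Sigma_{\hat\jmath}$ has the stated risk. ∎

### A.4. Proof of Theorem 2.4

*Directions.* Fix $k\in[d]$. By Hoeffding's inequality and greedy packing, $\{\pm k^{-1/2}\}^k\times\{0\}^{d-k}$ contains at least $e^{k/8}/2$ vectors whose pairwise inner products have modulus at most $1/2$. Let $\mathcal U$ be this set or the standard basis, whichever is larger. Then $|\mathcal U|\ge2$ and $\log|\mathcal U|\gtrsim\bar k$. For distinct $u,u'\in\mathcal U$ we have $\|uu^\top-u'u'^\top\|\ge1/2$.

Also $\|uu^\top\|_1=1$, and $I+suu^\top\in\mathcal B_\alpha(M)$ whenever $|s|\le\frac12\wedge Mk^{-\alpha}$.

Let $\mathbb P_0$ be the law of $(X,W)$ when $P=Q=N(0,I)$. Suppose that the model contains laws $\mathbb P_u$, $u\in\mathcal U$, with target covariance $I+suu^\top$ and $n\chi^2(\mathbb P_u,\mathbb P_0)\le\frac1{10}\log|\mathcal U|$. Since $\chi^2$ bounds the Kullback–Leibler divergence, Fano's inequality [20, Theorem 2.5] shows that the minimax risk is $\gtrsim s^2$.

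*Gaussian families.* Let $H_j$ be the orthonormal Hermite polynomials, and let $c_j=\{\binom{2j}j4^{-j}\}^{1/2}\le1$. For $|s|<1$, the density of $N(0,1+s)$ relative to $N(0,1)$ has the $L^2$ expansion $\sum_jc_js^jH_{2j}$. For $Q=N(0,I+s_tuu^\top)$ and $P=N(0,I+s_suu^\top)$, it follows that
$$\frac{d\mathbb P_u}{d\mathbb P_0}=1+\sum_{j\ge1}c_jg_j(W)H_{2j}(u^\top X),\qquad g_j(W)=Ws_t^j+(1-W)s_s^j.\tag{13}$$
Thus $\chi^2(\mathbb P_u,\mathbb P_0)\le\sum_{j\ge1}\mathbb Eg_j^2$. We use three families, with a small constant $c\le1/9$.

| Family | $(s_t,s_s)$ | Bound on $n\chi^2$ | $\varepsilon^2/c$ |
|---|---|---|---|
| A | $(\varepsilon,\varepsilon)$ | $2n\varepsilon^2$ | $k^{-2\alpha_{\max}}\wedge\bar k/n$ |
| B | $(\varepsilon,0)$ | $2(\ell+m)\varepsilon^2$ | $\delta^2\wedge k^{-2\alpha_t}\wedge\bar k/(\ell+m)$ |
| C | $((1-\pi)\varepsilon,-\pi\varepsilon)$ | $2(\ell\varepsilon^2+m\varepsilon^4)$ | $\delta^2\wedge b(k)\wedge\bar k/\ell\wedge\sqrt{\bar k/m}$ |

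The bound for A is immediate, and that for B uses $n\mathbb EW^2=\ell+m$. For C, we have $|s_t^j-s_s^j|\le\varepsilon^j$, so
$$n\operatorname{Var}(g_j)\le\ell\varepsilon^{2j},\qquad \mathbb Eg_j=\pi(1-\pi)\{(1-\pi)^{j-1}-(-\pi)^{j-1}\}\varepsilon^j.\tag{14}$$
In particular $\mathbb Eg_1=0$, and $n(\mathbb Eg_j)^2\le m\varepsilon^{2j}$ for $j\ge2$. Summing over $j$ gives the bound for C.

For small $c$, each family lies in $\mathcal G$ and meets Fano's condition. The minimax risk over $\mathcal G$ is therefore at least a constant times each entry of the last column, for every $k$.

*The sign.* Let $u$ be a basis vector, and compare family C at $\varepsilon$ and at $-\varepsilon$. Call the likelihood ratios $L_+$ and $L_-$. For $0\le s\le1/2$, the density of $N(0,1+s)$ relative to $N(0,1)$ is at least $1/2$. Hence $L_++L_-\ge1/2$, and the squared Hellinger distance is at most
$$\mathbb E_0\frac{(L_+-L_-)^2}{L_++L_-}\le8\sum_{j\text{ odd}}\mathbb Eg_j^2.$$
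For odd $j\ge3$ we have $0\le(1-\pi)^{j-1}-\pi^{j-1}\le1-2\pi$. By (14), $n$ times the right side is $O(\ell\varepsilon^2+(1-2\pi)^2m\varepsilon^6)$. Take $\varepsilon^2=c(\delta^2\wedge1\wedge\sigma)$. Le Cam's two-point bound then gives risk $\gtrsim\delta^2\wedge1\wedge\sigma$.

The four bounds, maximized over $k$ and added, dominate $\Phi[e_1]$.

*The sub-Gaussian model.* The bounds from A and B hold because $\mathcal G\subset\mathcal P$. Let $g(z)=1-\sqrt e\cos z$. Then $|g|\le3$, and for a standard normal $\zeta$ we have $\mathbb Eg(\zeta)=0$ and $\mathbb E\zeta^2g(\zeta)=1$.

For $\varepsilon\le1/3$, let $Q$ and $P$ have densities $1+(1-\pi)\varepsilon g(u^\top x)$ and $1-\pi\varepsilon g(u^\top x)$ relative to $N(0,I)$. Their covariance matrices are those of family C. Both densities are even and at most $2$, so
$$\mathbb Ee^{v^\top X}=1+\mathbb E\{\cosh(v^\top X)-1\}\le2e^{\|v\|^2/2}-1\le e^{\|v\|^2}.$$
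Now $d\mathbb P_u/d\mathbb P_0=1+(W-\pi)\varepsilon g(u^\top X)$, so $n\chi^2\le9\ell\varepsilon^2$. Taking $\varepsilon^2=c(\delta^2\wedge b(k)\wedge\bar k/\ell)$ gives the remaining term of $\Phi[e_0]$. ∎

### A.5. Proof of Theorem 3.1

There are at most $d^2$ windows, each with eigenproblems of dimension $O(k^2)$, so the running time is polynomial.

Only (12) needs to be revisited, in the case $e_2(k)=\bar k/\sqrt m+\sigma<1$. Put $\eta=k(\log n)^{3/2}/\sqrt m$. By Proposition 2.1, it suffices to show $D^2\mathbb P(\mathcal F)\lesssim\eta$. We may assume $D^2\ge C_0\eta$ for a large constant $C_0$. Then $\eta\le4/C_0$, and it suffices to show $\mathbb P(\mathcal F)\lesssim1/n$.

Fix a window with $\|\Delta_{II}\|=D$, restrict all vectors and matrices to it, and write $F=\|\Delta\|_F\ge D$.

*Step 1: concentration.* Write $XX^\top=\Sigma+(Z-\pi)\Delta+N$. Then $\mathbb E[N\mid Z]=0$, and the covariance operator of $N$ is
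$$A\mapsto2\Sigma A\Sigma+2\pi(1-\pi)\Delta A\Delta.$$
The vector $U=(1,Z-\pi,N)$ has dimension $O(k^2)=O(n)$ and satisfies $\|\mathbb EU\otimes U\|\le8$. Moreover $\mathbb E\|U\|^4\lesssim k^4$, and $\|U\|\le R:=Ck\log n$ with probability at least $1-n^{-10}$.

Consider independent copies of a vector of dimension $q$, with norm at most $R$ and bounded second-moment operator. The matrix Bernstein inequality [19] bounds the error of their sample second moment by $C(R\sqrt{x/n}+R^2x/n)$, with probability at least $1-2qe^{-x}$. Apply it to $U\mathbf 1\{\|U\|\le R\}$ with $x=3\log n$. The truncation bias is $O(k^2n^{-5})$. So with probability $1-O(1/n)$,
$$\|\widehat{\mathbb E}_0U\otimes U-\mathbb EU\otimes U\|\lesssim\pi\eta.$$

Because $U$ has a constant coordinate, this also bounds the sample means of $Z-\pi$ and $N$, and hence $\|\widehat S-\Sigma\|$. Expanding $\widehat{\mathcal C}$ gives $\widehat{\mathcal K}=\mathcal K+\mathcal E$, where
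$$\mathcal K(A)=t\langle\Delta,A\rangle\Delta+2\Delta A\Delta,\qquad |t-1|\lesssim\eta,\qquad\|\mathcal E\|\lesssim\eta(1+F).$$
Here $t$ is the sample variance of $Z$ divided by $\pi(1-\pi)$, so $t\ge1/2$ for large $C_0$.

*Step 2: the leading eigenmatrix.* Let $\theta$ be the largest eigenvalue of $\mathcal K$. Test $\mathcal K$ on $uu^\top$, where $u$ is a unit vector with $\Delta u=\pm Du$, and on $\Delta/F$. This gives $\theta\ge5D^2/2$ and $\theta\ge F^2/2$.

The operator $\mathcal K$ is a rank-one perturbation of an operator of norm at most $2D^2$. Its second eigenvalue is therefore at most $2D^2$, and its spectral gap is at least $\theta/5\ge F^2/10$.

The eigenvalue equation $\theta A-2\Delta A\Delta=t\langle\Delta,A\rangle\Delta$ shows that the leading unit eigenvector $A$ is proportional to $f(\Delta)$, where $f(\lambda)=\lambda/(\theta-2\lambda^2)$. On $[-D,D]$, the function $f$ is odd, has the sign of $\lambda$, and satisfies
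$$|f(\lambda)|/f(D)\le|\lambda|/D.\tag{15}$$
Consequently $\|A\|\ge D/F$.

*Step 3: the anchor.* By the Davis–Kahan theorem, for a suitable sign of $\widehat A$,
$$\frac{\|\widehat A-A\|_F}{\|A\|}\lesssim\frac{\eta(1+F)}{FD}\le\frac{3\eta}{D^2}.$$
The left side is thus at most $1/8$ for large $C_0$. The vector $v$ produced for this window then satisfies $|v^\top Av|\ge\frac34\|A\|$, that is, $|v^\top f(\Delta)v|\ge\frac34f(D)$.

By (15), $\pm\lambda/D\ge\pm2f(\lambda)/f(D)-1$ on $[-D,D]$. Applying this to the eigenvalues of $\Delta$ gives $|v^\top\Delta v|\ge D/2$, so $\mathcal F$ does not occur. ∎

### A.6. Proof of Theorem 3.2

Use family C with $u$ uniform on $\{\pm k^{-1/2}\}^k\times\{0\}^{d-k}$. For small $c$, the prior is supported in $\mathcal G$ and $\varepsilon\le1/2$. The likelihood ratio of the sample is the average over $u$ of a product of $n$ factors (13).

In the expanded product, the term indexed by $\mathbf j=(j_1,\dots,j_n)$ has Hermite degree $2|\mathbf j|=2\sum_ij_i$. Recall that $\mathbb E_0H_p(u^\top X)H_q(u'^\top X)=\mathbf 1\{p=q\}(u^\top u')^p$. Let $\Lambda$ be the projection of the likelihood ratio onto the polynomials in the theorem. With $u'$ an independent copy of $u$ and $g_0=1$,
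$$\mathbb E_0\Lambda^2=\sum_{2|\mathbf j|\le r}\mathbb E(u^\top u')^{2|\mathbf j|}\prod_{i=1}^nc_{j_i}^2\,\mathbb Eg_{j_i}^2 .$$

Put $y=1\wedge(r/k)$. For $2p\le r$, the Rademacher moment bound gives
$$\mathbb E(u^\top u')^{2p}\le1\wedge\frac{(2p-1)!!}{k^p}\le y^p.$$
Let $x=\varepsilon^2y$, so that $x\le1/4$ and $x\le\gamma/(\ell+\sqrt m)$. By (14),
$$\mathbb E_0\Lambda^2\le\Big(1+\sum_{j\ge1}y^j\,\mathbb Eg_j^2\Big)^n\le\exp\{2(\ell x+mx^2)\}\le e^{4\gamma}.$$
Finally, $\mathbb E_0\Lambda=1$ and $\mathbb E_1f-\mathbb E_0f=\mathbb E_0[(\Lambda-1)(f-\mathbb E_0f)]$. The Cauchy–Schwarz inequality completes the proof. ∎
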